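\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\yb}{\bar y}
\newcommand{\yh}{\hat y}

\title{Coactive Learning via Self-Editing:\\ Prediction Error Replaces the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coactive learning, a system presents an object and a user edits it, recovering in expectation a fraction $\alpha$ of the missing utility. Existing regret bounds rely on a model of the utility. We show that a model of the \emph{edits} can supplement or replace it, and we quantify what the two are worth together. Our algorithms repeatedly apply a learned editor to their own draft before presenting it.

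Let $S\le T$ be the cumulative squared Hellinger error, over $T$ rounds, of any online predictor of the user's edit distribution. For finite output sets, any class of $[0,1]$-valued utilities with sequential entropy $L(\gamma)$, and edits that never lower utility, the expected total regret is
$O\big(\frac1\alpha(1+\int_0^1\min\{L(\gamma),S\}\,d\gamma)\big)$.
Harmful or insufficient edits are charged additively. For $1\le S\le\alpha T$, this is optimal up to a factor $O(\log^2T)$ and an additive $O(1/\alpha)$, for every class that admits outside options of known utility. For dimension-free linear utilities and $\log_2T\le S\le\alpha\sqrt T$, the minimax regret is $\Theta(\sqrt{S\log T}/\alpha)$.

The general algorithm is not efficient, but two special cases have efficient ones. For linear utilities and a predictor that guesses wrongly $M$ times, a perceptron has regret $O((1+\sqrt M)/\alpha)$. With no utility model and no argmax oracle, sampling from the predictor gives regret $O((1+S)/\alpha)$.
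\end{abstract}

\section{Introduction}

Many systems produce a draft that a person then touches up. The result is usually better than the draft, though rarely the best possible. \citet{sj} formalized this interaction as coactive learning. For linear utilities that can be maximized exactly, they proved that total regret $O(\sqrt T/\alpha)$ is achievable in $T$ rounds and that the dependence on $T$ is optimal. Their algorithm reads each edit as evidence about what the user wants. An edit is also an example of how to improve a draft, and this may be the easier thing to learn. Consider three cases:
\begin{description}
\item[Web-search:] The value of a result page depends on relevance, redundancy and order. The feedback moves one or two documents up.
\item[Machine Translation:] A good translation is hard to score and hard to search for. Post-editors nevertheless make the same kinds of corrections again and again.
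\item[Programming:] Finding the best program for a task is intractable, while a reviewer's next fix can often be anticipated.
\end{description}
A system that imitates one edit gains only one small improvement. It could apply the imitation many times, but then its errors may compound, and it will be editing objects that no user has seen. We show that repeated imitation can be made to work, and that it can be combined with any utility model. The number of rounds then gives way, in the regret bound, to the total error made in predicting the edits. This error compares distributions, so it can stay bounded even when every individual edit is random.

We make three contributions. First, we introduce self-editing and derive two efficient algorithms from it. One replaces $\sqrt T$ in the bound of Shivaswamy and Joachims by the square root of the number of mispredicted edits (Theorem~\ref{thm:lin}). The other handles every bounded utility using only samples from the predictor (Theorem~\ref{thm:free}). Second, our main result (Theorem~\ref{thm:main}) combines an arbitrary predictor with an arbitrary class of bounded utilities, without regard to computation. It implies that, for edits that do no harm, the errors of the two models \emph{multiply}. Third, we prove lower bounds for prediction errors up to $\alpha T$ (Theorem~\ref{thm:lower}). They match the efficient algorithms up to constants. They also match the main result, up to logarithmic factors and an additive $O(1/\alpha)$, for every class with outside options.

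\section{Related Work}

The strongest guarantees for linear utilities in dimension $N$ come from work on contextual recommendation and inverse optimization \citep{goll}. Regret independent of $T$ is now known: $O(N)$ \citep{dew,cai} and the optimal $O(\sqrt N)$ \citep{saka,gupta,sakb}. The method of \citet{gupta} gives $O(\sqrt N/\alpha)$ under strictly $\alpha$-informative feedback. We do not improve this bound for unpredictable users. Our linear bounds are dimension-free, and they are smaller when $M\ll N$ or $S\log T\ll N$. For nonlinear classes and optimal demonstrations, \citet{joshi} obtain regret logarithmic in the size of the class, and \citet{dew} obtains an entropy integral. Theorem~\ref{thm:main} gives such an integral for every $\alpha$ and caps its integrand at $S$. \citet{goet} replace exact maximization by local search, and bound the expert's effort. All of these methods need a utility class, and none predicts the feedback.

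Closest in its view of the user is the work of \citet{misra}, who describe edits by a Markov kernel. Under a balance equation and a minorization condition, they show that the kernel contracts towards an optimal policy. Their learners fit output policies or edit costs from i.i.d.\ contexts. Learned correctors are iterated in practice \citep{welleck}, and training on the learner's own states is the idea behind DAgger \citep{ross}. Reductions to Hellinger estimation are known in interactive decision making \citep{dec} and in imitation learning \citep{fbm}. Optimistic online learning \citep{rs} also exploits predictions, but its bounds grow with the realized deviations from them, even when their distribution is known.

Our proofs borrow several tools. Playing a stationary distribution is the device of \citet{bm}, and approximating one by a random iterate appears in \citet{zhang}. Tests at dyadic scales, summed by a layer-cake argument, are due to \citet{dew}, and the scale-weighted logarithmic potential is from \citet{saka}. Our general editor is chosen by defensive forecasting \citep{vovk}, using a bounded likelihood-ratio test in the spirit of \citet{baraud}.

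\section{Coactive Learning with an Edit Predictor}

The interaction lasts a known number $T\ge4$ of rounds. In round $t$, the learner receives a context $x_t$ and presents an object $y_t$ from a finite set $\Y$. This set may vary with the context, and its size enters none of our regret bounds. The user returns $\yb_t\sim P_t(\cdot\mid y_t)$, where $P_t$ is an unknown Markov kernel on $\Y$. Before choosing $y_t$, the learner is given a second kernel $G_t$, the \emph{predictor}. The context and both kernels may depend arbitrarily on earlier rounds. They are fixed before the learner draws its random numbers for round $t$.

The user's utility $U(x,y)$ is never observed. We write
\[
r_t(y)=\max_{z\in\Y}U(x_t,z)-U(x_t,y),\qquad u_t(z)=U(x_t,z)-U(x_t,y_t)
\]
for the regret of $y$ and for the gain from editing $y_t$ into $z$. We bound the expected \emph{total} regret $\Reg=\E\sum_{t=1}^Tr_t(y_t)$. Dividing by $T$ gives the expected average regret of \citet{sj}. Throughout, $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$.

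\subsection{Quantifying Feedback Quality}

For $\alpha\in(0,1]$, define the slack of round $t$, the total slack and the total harm by
\[
\xi_t=\big(\alpha r_t(y_t)-\E_{z\sim P_t(\cdot\mid y_t)}u_t(z)\big)_+,\qquad
\Xi=\E\sum_t\xi_t,\qquad Z=\E\sum_tu_t(\yb_t)_-.
\]
Every user then satisfies
\begin{equation}\label{eq:inf}
\E\sum_tu_t(\yb_t)\ge\alpha\Reg-\Xi .
\end{equation}
This is the expected $\alpha$-informative model of Shivaswamy and Joachims. In their pathwise model, $\Xi$ and $Z$ are both at most the expected sum of the slack variables. We call a user \emph{clean} if $\Xi=Z=0$. Strictly $\alpha$-informative users are clean, even adversarial ones.

\subsection{Quantifying Prediction Quality}

Let $H^2(p,q)=1-\sum_z\sqrt{p(z)q(z)}=\frac12\|\sqrt p-\sqrt q\|^2$. The \emph{prediction error} is
\[
S=\E\sum_th_t,\qquad h_t=H^2\big(P_t(\cdot\mid y_t),G_t(\cdot\mid y_t)\big).
\]
Any predictor has $S\le T$. The error is measured only at presented objects, which are exactly those on which a predictor can be trained online. Since $2H^2\le\mathrm{KL}$, it is at most half the predictor's expected excess log-loss. For example, the Bayes mixture over a finite class $\G$ of context-dependent kernels has log-loss within $\ln|\G|$ of each member on every sequence. If some $g\in\G$ has expected divergence $\mathrm{KL}(P_t\|g)$ at most $\kappa$ per round on average, then
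\begin{equation}\label{eq:bayes}
S\le\tfrac12(\ln|\G|+\kappa T).
\end{equation}

\section{Self-Editing Algorithms}

Each of our algorithms builds a kernel $Q_t$, its \emph{editor}, and calls Algorithm~\ref{alg:self} to obtain a pair $(y_t,\yh_t)$. It presents $y_t$ and keeps $\yh_t$, the edit it would have made next. Given $y_t$, this edit has law $Q_t(\cdot\mid y_t)$.

\begin{algorithm}[h]
\caption{\label{alg:self}$\mathrm{SelfEdit}(Q)$, with parameter $\beta\in(0,1/16]$.}
\begin{algorithmic}
\STATE Set $K\leftarrow\lceil\beta^{-1}\ln T\rceil$ and pick any $z_0\in\Y$
\STATE Set $p_0\leftarrow(1-\beta)^K$ and $p_k\leftarrow\beta(1-\beta)^{K-k}$ for $1\le k\le K$
\STATE Draw $J\sim p$, then $z_{k+1}\sim Q(\cdot\mid z_k)$ for $k=0,\dots,J$
\STATE Return $(y,\yh)\leftarrow(z_J,z_{J+1})$
\end{algorithmic}
\end{algorithm}

The parameter $\beta$ sets the amount of computation. Our upper bounds hold simultaneously for all $\alpha\ge16\beta$, so $O(\alpha^{-1}\log T)$ self-edits per round suffice. If nothing is known about $\alpha$, one may take $\beta=1/(16T)$, since the bounds are vacuous for $\alpha<1/T$. No algorithm needs to know $S$, $\Xi$ or $Z$.

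The random stopping time ensures that one more self-edit gains little, whatever the utility and whether or not the chain has mixed.

\begin{lemma}\label{lem:self}
For any kernel $Q$ and any $V:\Y\to[0,B]$, Algorithm~\ref{alg:self} satisfies $\E[V(y)-V(\yh)]\le\beta\,\E V(y)+B/T$.
\end{lemma}
\begin{proof}
Let $v_k$ be the mean of $V$ after $k$ steps of the chain. We have $p_{k-1}\ge(1-\beta)p_k$ for $1\le k\le K$, and $p_0\le1/T$. Therefore
\[
\E V(\yh)\ge\sum_{k=1}^Kp_{k-1}v_k\ge(1-\beta)\sum_{k=1}^Kp_kv_k\ge(1-\beta)\E V(y)-B/T.\qedhere
\]
\end{proof}

When $r_t\le B$, taking $V=r_t$ and summing over rounds gives
\begin{equation}\label{eq:stat}
\E\sum_tu_t(\yh_t)\le\beta\Reg+B.
\end{equation}
Compare this with \eqref{eq:inf}. If the regret is large, the user improves the presented objects and the editor does not. We can thus bound the regret by making the editor hard to distinguish from the user.

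We begin with linear utilities $U(x,y)=w_*^\top\phi(x,y)$, where $\|\phi\|\le R$. Suppose that the predictor makes a single guess $g_t(y)$ for each $y$. Let $M$ be the expected number of rounds with $\yb_t\ne g_t(y_t)$, so that $M\le\min\{T,2S\}$. Algorithm~\ref{alg:lin} follows the guess unless the current weights rate it far below the best object. It uses one argmax per round.

\begin{algorithm}[h]
\caption{\label{alg:lin}Self-Editing Perceptron.}
\begin{algorithmic}
\STATE $w_1\leftarrow0$
\FOR{$t=1$ {\bf to} $T$}
\STATE Receive $x_t$ and $g_t$, and compute $a_t\in\arg\max_zw_t^\top\phi(x_t,z)$
\STATE Let $Q_t$ send $y$ to $g_t(y)$ if $w_t^\top(\phi(x_t,a_t)-\phi(x_t,g_t(y)))\le2R^2$, and to $a_t$ otherwise
\STATE $(y_t,\yh_t)\leftarrow\mathrm{SelfEdit}(Q_t)$; present $y_t$ and receive $\yb_t$
\STATE $w_{t+1}\leftarrow w_t+\phi(x_t,\yb_t)-\phi(x_t,\yh_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

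\begin{theorem}\label{thm:lin}
For any linear utility, any single-guess predictor and any $\alpha\in[16\beta,1]$, Algorithm~\ref{alg:lin} satisfies
\[
\Reg\le\frac{\Xi+R\|w_*\|(\sqrt{8M}+2)}{\alpha-\beta}.
\]
\end{theorem}
\begin{proof}
Let $\delta_t=\phi(x_t,\yb_t)-\phi(x_t,\yh_t)$. In round $t$, the squared norm of the weights grows by $2w_t^\top\delta_t+\|\delta_t\|^2$, where $\|\delta_t\|^2\le4R^2$. The score of $\yh_t$ is always within $2R^2$ of the maximum. Hence $w_t^\top\delta_t\le2R^2$, and the growth is at most $8R^2$.

If $\yb_t=g_t(y_t)$, there is no growth. Either the guess was followed and $\delta_t=0$, or it was overruled and $w_t^\top\delta_t<-2R^2$. Thus $\E\|w_{T+1}\|^2\le8R^2M$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\sum_t\big(u_t(\yb_t)-u_t(\yh_t)\big)=\E\,w_*^\top w_{T+1}\le R\|w_*\|\sqrt{8M}.
\]
By \eqref{eq:inf} and \eqref{eq:stat}, the left side is at least $(\alpha-\beta)\Reg-\Xi-2R\|w_*\|$.
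\end{proof}

At $M=T$ this is the guarantee of the Preference Perceptron, up to a constant. The update differs in one respect: the user's edit is compared with the learner's own next edit rather than with the presented object.

\subsection{Learning without a Utility Model}

Next we drop both the features and the argmax, and use the predictor itself as the editor.

\begin{theorem}\label{thm:free}
Let $U$ be any utility with values in $[0,1]$, and let $Q_t=G_t$. For any $\alpha\in[16\beta,1]$,
\[
\Reg\le\frac6\alpha(\Xi+2S+1).
\]
\end{theorem}
\begin{proof}
Condition on everything up to the presentation of $y_t$, apart from $\yh_t$. Write $P,G$ for the two laws at $y_t$, and put $r=r_t(y_t)$ and $a=\E_Pr_t$. Then $a\le r-\alpha r+\xi_t$. By Cauchy--Schwarz,
\[
1-2h_t\le\Big(\sum_z\sqrt{P(z)G(z)}\Big)^2\le(1+a)\,\E_G\frac1{1+r_t}.
\]
The function $\psi(v)=1-1/(1+v)$ is concave, and $\psi'(r)\in[1/4,1]$. It follows that
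\[
\E_G\psi(r_t)\le\psi(a)+2h_t\le\psi(r)+\psi'(r)(a-r)+2h_t\le\psi(r)-\frac{\alpha r}4+\xi_t+2h_t.
\]
Apply Lemma~\ref{lem:self} to $V=\psi\circ r_t\le r_t$ and sum over $t$. This gives
$\alpha\Reg/4-\Xi-2S\le\beta\Reg+1$. Finally, $\alpha/4-\beta\ge\alpha/6$.
\end{proof}

By \eqref{eq:bayes}, a user from a known finite class with $\Xi=0$ costs total regret $O((1+\ln|\G|)/\alpha)$, however complicated her utility is. As another example, suppose that she writes $\yb_t$ as $n$ tokens. Each token is drawn from a softmax of linear scores, with a fixed parameter of norm at most one and known unit-norm features of the context, draft, prefix and token. The log-loss is then convex and $2n$-Lipschitz in the parameter, so online gradient descent \citep{zink} gives $S=O(n\sqrt T)$. The resulting learner has regret $O((\Xi+n\sqrt T)/\alpha)$. Each round requires only sampling and one gradient step.

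\subsection{General Utility Classes}

We now combine an arbitrary predictor with an arbitrary known class $\F$ of $[0,1]$-valued utilities. An \emph{expert} is a rule that outputs a function $f_t:\Y\to\mathbb R$, given $x_t$ and the earlier tuples $(x_i,y_i,\yb_i,\yh_i)$. A finite set $\cC$ of experts is a \emph{$(\gamma,m)$-cover} if, for every $f\in\F$ and every sequence of $T$ tuples, some expert satisfies
\[
|f_t(z)-f(x_t,z)|\le\gamma\quad\text{for all }z\in\{y_t,\yb_t,\yh_t\}
\]
in all but $m$ rounds. The \emph{sequential entropy} $L(\gamma)$ is the least value of $\ln|\cC|+m$ over such covers, or $\infty$ if there are none. It is non-increasing, and it is at most the logarithm of the sup-norm covering number.

The algorithm maintains gamblers who try to tell $\yb_t$ from $\yh_t$. A gambler with test $b(y,z)$ has its wealth multiplied by the \emph{payoff} $1+b(y_t,\yb_t)-b(y_t,\yh_t)$. For $j=1,\dots,\lceil\log_2T\rceil$, let $\gamma_j=2^{-j}$, and let $\cC_j$ be a cover attaining $L_j=L(\gamma_j/8)$. Take $\cC_j=\emptyset$ if $L_j=\infty$. Scale $j$ starts with total wealth one, divided as follows.
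\begin{itemize}
\item Each expert in $\cC_j$ has two \emph{utility gamblers}, each with wealth $1/(6|\cC_j|)$. Their tests in round $t$ are
\[
\tfrac12\mathbf 1[f_t(z)-f_t(y)>\tfrac34\gamma_j]\quad\text{and}\quad-\tfrac12\mathbf 1[f_t(z)-f_t(y)<-\tfrac34\gamma_j].
\]
\item One \emph{imitation gambler} has wealth $1/3$ and test $\sigma_t/16$, where
\[
\sigma_t(y,z)=\frac{G_t(z\mid y)-Q_t(z\mid y)}{G_t(z\mid y)+Q_t(z\mid y)},
\]
with $\sigma_t(y,z)=-1$ whenever $G_t(z\mid y)=0$.
\item The remaining wealth, at least $1/3$, goes to a gambler whose test is zero.
\end{itemize}
Let $W_{j,t}$ be the total wealth at scale $j$ before round $t$. The \emph{weight} of a gambler at this scale is its current wealth times $\gamma_j/W_{j,t}$. Let $s_t(y,z)$ be the weighted sum of the tests of all utility gamblers, and let $c_t$ be the total weight of the imitation gamblers. For each $y$, the editor $Q_t(\cdot\mid y)$ is a distribution $q$ maximizing the concave function
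\begin{equation}\label{eq:editor}
\sum_zq(z)s_t(y,z)+\frac{c_t}8\sum_{z:\,G_t(z\mid y)>0}G_t(z\mid y)\ln\big(G_t(z\mid y)+q(z)\big).
\end{equation}
The first term rewards edits that the utility model regards as improvements. The second keeps the editor close to the predictor.

\begin{algorithm}[h]
\caption{\label{alg:main}Multiscale Self-Editor.}
\begin{algorithmic}
\STATE Give each gambler its initial wealth
\FOR{$t=1$ {\bf to} $T$}
\STATE Receive $x_t$ and $G_t$, and define $Q_t$ by \eqref{eq:editor}
\STATE $(y_t,\yh_t)\leftarrow\mathrm{SelfEdit}(Q_t)$; present $y_t$ and receive $\yb_t$
\STATE Multiply each gambler's wealth by its payoff
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for any class $\F$ of $[0,1]$-valued utilities, any $U\in\F$, any user and predictor, and any $\alpha\in[16\beta,1]$, Algorithm~\ref{alg:main} satisfies
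\[
\Reg\le\frac C\alpha\Big(1+\Xi+Z+\int_0^1\min\{L(\gamma),S\}\,d\gamma\Big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the gamblers do not get rich.}
At $q=Q_t(\cdot\mid y)$, the derivative of \eqref{eq:editor} with respect to $q(z)$ is
\[
s_t(y,z)+\frac{c_t}{16}\sigma_t(y,z)+\frac{c_t}{16}.
\]
Apart from the last term, which does not depend on $z$, this is the weighted sum of all tests. By optimality on the simplex, it is maximal at every $z$ in the support of $q$. For $y=y_t$, it is therefore no larger at $\yb_t$ than at $\yh_t$. In terms of wealth, this says
\[
\sum_j\gamma_j\Big(\frac{W_{j,t+1}}{W_{j,t}}-1\Big)\le0.
\]
Using $\ln v\le v-1$ and summing over $t$, we get $\sum_j\gamma_j\ln W_{j,T+1}\le0$. Put $\Lambda_j=\ln(3W_{j,T+1})$. The gambler with the zero test keeps its wealth, so
\begin{equation}\label{eq:wealth}
\Lambda_j\ge0\qquad\text{and}\qquad\sum_j\gamma_j\Lambda_j\le\ln3.
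\end{equation}

Let $e_j=256(\min\{L_j,S\}+1+\E\Lambda_j)$. The next two steps prove that
\begin{align}
\E\sum_t\mathbf 1[u_t(\yb_t)>\gamma_j]&\le2\,\E\sum_t\mathbf 1[u_t(\yh_t)>\gamma_j/2]+e_j,\label{eq:up}\\
\E\sum_t\mathbf 1[u_t(\yh_t)<-\gamma_j]&\le2\,\E\sum_t\mathbf 1[u_t(\yb_t)<-\gamma_j/2]+e_j.\label{eq:down}
\end{align}
That is, the editor gains about as often as the user, and loses about as rarely.

\emph{Step 2: scales with $L_j\le S$.}
Fix a realization of the whole interaction. Choose an expert in $\cC_j$ that approximates $U$ to within $\gamma_j/8$ outside $m$ rounds, where $\ln|\cC_j|+m=L_j$. Let $\chi_t(z)=\mathbf 1[f_t(z)-f_t(y_t)>\frac34\gamma_j]$. The log-payoff of this expert's first gambler is at least $0.4\chi_t(\yb_t)-0.7\chi_t(\yh_t)$. Outside the exceptional rounds, for $z\in\{\yb_t,\yh_t\}$,
\[
\mathbf 1[u_t(z)>\gamma_j]\le\chi_t(z)\le\mathbf 1[u_t(z)>\gamma_j/2].
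\]
The gambler's final wealth is at most $W_{j,T+1}$, so its log-payoffs sum to at most $\Lambda_j+\ln(2|\cC_j|)$. Hence
\[
\sum_t\Big(0.4\cdot\mathbf 1[u_t(\yb_t)>\gamma_j]-0.7\cdot\mathbf 1[u_t(\yh_t)>\gamma_j/2]\Big)\le\Lambda_j+\ln(2|\cC_j|)+1.1m.
\]
This holds on every realization and no longer refers to the chosen expert. Dividing by $0.4$ and taking expectations gives \eqref{eq:up}. The second gambler gives \eqref{eq:down} in the same way, with $u_t$ negated and with $\yb_t$ and $\yh_t$ exchanged.

\emph{Step 3: scales with $L_j>S$.}
For distributions $p,q$ and a function $v$ with $|v|\le1$, we have $\|v\sqrt p\|\le\|v\sqrt q\|+\|\sqrt p-\sqrt q\|$. Squaring gives
\begin{equation}\label{eq:change}
\E_pv^2\le2\,\E_qv^2+4H^2(p,q).
\end{equation}
Condition on everything up to the presentation of $y_t$, apart from $\yh_t$. Write $P,G,Q$ for the three laws at $y_t$, and $\sigma=\sigma_t(y_t,\cdot)$. Summing over the objects with $G+Q>0$, define
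\[
\Delta_t=\sum_z\frac{(G(z)-Q(z))^2}{G(z)+Q(z)}=\E_G\sigma-\E_Q\sigma=\E_G\sigma^2+\E_Q\sigma^2.
\]
Since $(\sqrt G+\sqrt Q)^2\ge G+Q$, we have $\Delta_t\ge2H^2(G,Q)$. The identity
$P-G=2\sqrt G(\sqrt P-\sqrt G)+(\sqrt P-\sqrt G)^2$ and Cauchy--Schwarz give
\[
|\E_P\sigma-\E_G\sigma|\le2\sqrt{2h_t\Delta_t}+2h_t\le\Delta_t/2+6h_t.
\]
Also, \eqref{eq:change} gives $\E_P\sigma^2+\E_Q\sigma^2\le2\Delta_t+4h_t$. We now use $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$, together with $(a-b)^2\le2a^2+2b^2$. The conditional expected log-payoff of the imitation gambler is at least
\[
\frac1{16}\Big(\frac{\Delta_t}2-6h_t\Big)-\frac2{256}(2\Delta_t+4h_t)=\frac{\Delta_t-26h_t}{64}.
\]
Its log-payoffs sum to at most $\Lambda_j$, so $\E\sum_t\Delta_t\le26S+64\,\E\Lambda_j$. By the triangle inequality, $H^2(P,Q)\le2h_t+\Delta_t$. Therefore
\[
\E\sum_tH^2\big(P_t(\cdot\mid y_t),Q_t(\cdot\mid y_t)\big)\le28S+64\,\E\Lambda_j.
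\]
Apply \eqref{eq:change} with $(p,q,v)=(P,Q,\mathbf 1[u_t>\gamma_j])$, and again with $(p,q,v)=(Q,P,\mathbf 1[u_t<-\gamma_j])$. Summing over rounds gives \eqref{eq:up} and \eqref{eq:down}.

\emph{Step 4: summing over scales.}
For $v\in[-1,1]$, summing geometric series shows that
\[
v_+-\frac1T\le\sum_j\gamma_j\mathbf 1[v>\gamma_j],\qquad\sum_j\gamma_j\mathbf 1[v>\gamma_j/2]\le4v_+.
\]
Multiply \eqref{eq:up} and \eqref{eq:down} by $\gamma_j$ and sum over $j$. With $A=1+\sum_j\gamma_je_j$, we obtain
\[
\E\sum_tu_t(\yb_t)_+\le8\,\E\sum_tu_t(\yh_t)_++A,\qquad\E\sum_tu_t(\yh_t)_-\le8Z+A.
\]
Self-editing links these two inequalities, because \eqref{eq:stat} says that
\[
\E\sum_tu_t(\yh_t)_+\le\E\sum_tu_t(\yh_t)_-+\beta\Reg+1.
\]
Together with \eqref{eq:inf}, they give $\alpha\Reg-\Xi\le64Z+9A+8\beta\Reg+8$. Since $8\beta\le\alpha/2$, it remains to bound $A$. By \eqref{eq:wealth},
\[
A\le1+256\Big(3+\sum_j\gamma_j\min\{L_j,S\}\Big).
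\]
On each of the disjoint intervals $(\gamma_j/16,\gamma_j/8]$ we have $L(\gamma)\ge L_j$. The last sum is thus at most $16\int_0^1\min\{L(\gamma),S\}\,d\gamma$.
\end{proof}

The utility model handles the coarse scales, where $L(\gamma)\le S$, and the predictor handles the fine ones. The algorithm does not need to know where the boundary lies. It does enumerate covers and objects, so Theorem~\ref{thm:main} is not a claim about running time.

\subsection{Rates and Misspecified Models}

For a clean user, the exponents of the two models multiply. Suppose that $L(\gamma)=O(\gamma^{-p})$ for a fixed $p>1$, and that $S=O(T^\tau)$ with $0<\tau<1$. The utility model alone gives regret $O(T^{1-1/p}/\alpha)$, and the predictor alone gives $O(T^\tau/\alpha)$. Together they give $O(T^{\tau(1-1/p)}/\alpha)$. Approximation errors multiply as well.

\begin{corollary}\label{cor:product}
Let $U$ take values in $[0,1]$ and lie within $\varepsilon$, in sup-norm, of a member of a finite class $\F_0$, where $\F_0$ and $\varepsilon$ are known. Let the user be clean, and let $\G$ and $\kappa$ be as in \eqref{eq:bayes}. For $\alpha\in[16\beta,1]$, Algorithm~\ref{alg:main} with the Bayes predictor achieves
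\[
\Reg\le\frac C\alpha\big(1+\ln|\F_0|+\varepsilon\ln|\G|+\varepsilon\kappa T\big).
\]
\end{corollary}
\begin{proof}
Take $\F$ to be the $\varepsilon$-neighborhood of $\F_0$. Then $L(\gamma)\le\ln|\F_0|$ for $\gamma\ge\varepsilon$, so the integral is at most $\varepsilon S+\ln|\F_0|$. Now use \eqref{eq:bayes}.
\end{proof}

The long-run average regret is thus $O(\varepsilon\kappa/\alpha)$, whereas the two models separately guarantee $O(\varepsilon/\alpha)$ and $O(\kappa/\alpha)$.

To compare with lower bounds, we use the \emph{sequential fat-shattering dimension} $d(\gamma)$. Consider complete binary trees whose internal nodes carry labels $(x,y,\theta)$. Such a tree is shattered if, for every root-to-leaf path, some $f\in\F$ has $f(x,y)\ge\theta+\gamma$ at each right turn and $f(x,y)\le\theta-\gamma$ at each left turn. Let $d(\gamma)$ be the supremum of the depths of shattered trees, and put
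\[
\Phi(S)=\sup_{\gamma>0}\ \gamma\min\{d(\gamma),S\}.
\]

\begin{corollary}\label{cor:fat}
For a clean user and $\alpha\in[16\beta,1]$, Algorithm~\ref{alg:main} has $\Reg=O((1+\Phi(S)\log^2T)/\alpha)$. For linear utilities with $R,\|w_*\|\le1$, in any dimension, it has $\Reg=O((1+\sqrt{S\log T})/\alpha)$.
\end{corollary}
\begin{proof}
We first show that $L(2\gamma)\le d(\gamma)\ln(20T/\gamma)$ for $\gamma\le1$, following \citet{bps} and \citet{rst}. Assume $d(\gamma)<\infty$. Given a subclass $V$ and a pair $(x,y)$, split $V$ by which bin $[k\gamma,(k+1)\gamma)$ contains $f(x,y)$. Two parts whose indices differ by three or more cannot both have the dimension of $V$, since they would yield a deeper shattered tree. The bins of full dimension therefore lie in an interval of length $3\gamma$. Predict its midpoint, or zero if there is no such bin.

An expert starts from $V=\F$ and predicts in this way. It carries a list of at most $d(\gamma)$ corrections. Each names a round, one of that round's three objects, and a bin to which $V$ is restricted after the round. Given $f$, make one correction in every round in which some error exceeds $2\gamma$, using an offending object and its true bin. This keeps $f$ in $V$ and lowers the dimension, so it happens at most $d(\gamma)$ times. There are at most $(1+3T(1+1/\gamma))^{d(\gamma)}\le(7T/\gamma)^{d(\gamma)}$ lists. Taking $m=d(\gamma)$ proves the claim.

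Scales below $1/T$ contribute at most $S/T\le1$ to the integral in Theorem~\ref{thm:main}. Above $1/T$, the integrand is at most
\[
\min\{d(\gamma/2)\ln(40T^2),\,S\}\le2\Phi(S)\ln(40T^2)/\gamma,
\]
which gives the first bound. For the second, rescale the utilities to $(1+w^\top\phi)/2$. Follow a uniformly random path, with signs $\epsilon_i$ and features $\phi_i$, in a shattered tree of depth $n$. Summing the margins and taking expectations gives $n\gamma\le\frac12\E\|\sum_i\epsilon_i\phi_i\|\le\sqrt n/2$. Hence $d(\gamma/2)\le\gamma^{-2}$, and the integral is at most $1+2\sqrt{S\ln(40T^2)}$.
\end{proof}

\subsection{Lower Bounds}

We say that $\F$ \emph{admits outside options} if, for each pair $(x,y)$ and each $\theta\in[0,1]$, there is a context with two objects that every $f\in\F$ values at $f(x,y)$ and $\theta$, respectively. Any class can be extended by such contexts without changing $d(\gamma)$.

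\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$ and $1\le S_0\le\alpha T$. For every algorithm, there are environments with clean users as follows.
\begin{enumerate}
\item[(a)] If $\F$ admits outside options and $\gamma>0$, there is one with $U\in\F$, $S\le S_0$ and $\Reg\ge\gamma\min\{d(\gamma),S_0\}/(22\alpha)$.
\item[(b)] There is one with a linear utility, a single-guess predictor, $M\le S_0$ and $\Reg\ge\sqrt{S_0}/(16\alpha)$.
\item[(c)] If $\log_2T\le S_0\le\alpha\sqrt T$, there is one with a linear utility, $S\le S_0$ and $\Reg\ge\sqrt{S_0\log_2T}/(32\alpha)$.
\end{enumerate}
In (b) and (c), $R=\|w_*\|=1$ and the dimension is at most $2T$.
\end{theorem}
\begin{proof}
A \emph{match} repeats one context with two objects for $\ell=\lfloor1/\alpha\rfloor$ rounds. A hidden fair coin names one object the winner. When shown the loser, the user returns the winner with probability $\alpha$. Otherwise she returns what she was shown. She is clean provided that the winner's utility is at least the loser's.

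Suppose that the predictor depends only on the observed history. Fix the past and the learner's random numbers, and consider the run of the match in which no edit occurs. Each of its $\ell$ presentations is of the loser with probability $1/2$. In that case, the presentation is reached with probability at least $(1-\alpha)^{\ell-1}\ge1/e$. So the loser is presented at least $\ell/(2e)\ge1/(11\alpha)$ times in expectation. In each part below we bound the regret for a random utility, and some fixed utility does at least as badly.

(a) Walk down a shattered tree of depth $n=\min\{d(\gamma),\lfloor S_0\rfloor\}$. At a node $(x,y,\theta)$, play a match between $y$ and the outside option $\theta$, and turn right if $y$ wins. Let $U\in\F$ realize the resulting path. Every winner is then better than its loser by at least $\gamma$, and the matches take $n\ell\le T$ rounds. The predictor guesses that there will be no edit, so $h_t\le1-\sqrt{1-\alpha}\le\alpha$. In any remaining rounds, keep the user clean and set $G_t=P_t$. Then $S\le n$ and $\Reg\ge n\gamma/(11\alpha)$. Finally, $\lfloor S_0\rfloor\ge S_0/2$.

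(b) Play $n=\lfloor S_0\rfloor$ matches whose $2n$ objects have orthonormal features, again guessing that there will be no edit. Let $w_*$ be $n^{-1/2}$ times the sum of the winners' features. Fill the remaining rounds with a context that has a single object. Then $M\le n\ell\alpha\le n$ and $\Reg\ge\sqrt n/(11\alpha)$.

(c) Put $k=\lfloor\frac12\log_2T\rfloor$ and $n=\lfloor S_0/k\rfloor$. Play $n$ knockout tournaments, level by level, each among $2^k$ objects. All features are orthonormal, and each coin selects the left or the right entrant of its match. This takes at most $n2^k\ell\le T$ rounds, and we fill the rest as in (b). Let $w_*$ be $n^{-1/2}$ times the sum of the champions' features. In a match without a champion both objects have utility zero, so the user is clean.

Let $G_t$ be the law of the response given the history. Within each match, this is the Bayes mixture of the two possible users. Let $P_t$ be the law of the response given the history and $w_*$, and draw contexts from their law under the same conditioning. For each $w_*$, this defines an environment that reproduces the process above. Given the champions, the coins of all matches not involving them are still independent and fair, so $P_t=G_t$ in those matches. Each of the $nk$ matches of a champion contributes at most $\frac12\ln2$ to $S$, by \eqref{eq:bayes}. Thus $S\le nk\le S_0$ for every $w_*$.

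Level $i$ of a tournament has $2^{k-i}$ matches. The winner of such a match becomes champion with probability $2^{i-k}$. This event depends only on later coins, so it is independent of the play up to the end of the match. When it occurs, each presentation of the loser costs $n^{-1/2}$. Every level of every tournament therefore contributes at least $n^{-1/2}/(11\alpha)$, for a total of $k\sqrt n/(11\alpha)$. The claim follows from $n\ge S_0/(2k)$ and $k\ge\frac14\log_2T$.
\end{proof}

Let $\Reg^*$ be the minimax regret over clean users and predictors with $S\le S_0$, where $1\le S_0\le\alpha T$. For every class with outside options, part (a) and Corollary~\ref{cor:fat} give
\[
\frac{\Phi(S_0)}{22\alpha}\ \le\ \Reg^*\ \le\ O\Big(\frac{1+\Phi(S_0)\log^2T}\alpha\Big).
\]
For unrestricted utilities on infinitely many contexts, $d(1/2)=\infty$, so Theorem~\ref{thm:free} is optimal up to a constant. Part (b) shows the same for Theorem~\ref{thm:lin}. In the range of part (c), the minimax regret for dimension-free linear utilities is $\Theta(\sqrt{S_0\log T}/\alpha)$. In particular, some logarithmic dependence on $T$ is unavoidable when predictions are distributions, although none is needed for single guesses.

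\section{Conclusions}

We showed that a coactive learner can turn predictions of single edits into near-optimal outputs by editing its own drafts. Up to logarithmic factors, the prediction error then plays the role of the horizon. For clean users, this dependence is nearly optimal for every utility class with outside options when $1\le S\le\alpha T$. An accurate predictor removes the need for both a utility model and an argmax oracle.

Our results are theoretical, and we have not measured how well real edits can be predicted. Two mathematical questions also remain. Theorems~\ref{thm:lin} and~\ref{thm:free} need improvement only in expectation, and we do not know whether the harm term $Z$ can be removed from Theorem~\ref{thm:main}. We also do not know whether the rate $\sqrt{S\log T}/\alpha$ for linear utilities can be attained efficiently.

\begin{thebibliography}{99}\small
\bibitem[Baraud(2011)]{baraud} Y. Baraud. Estimator selection with respect to Hellinger-type risks. \emph{Probability Theory and Related Fields}, 2011.
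\bibitem[Ben-David et~al.(2009)]{bps} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Blum and Mansour(2007)]{bm} A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem[Cai et~al.(2026)]{cai} Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem[Dewasurendra(2026)]{dew} P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.
\bibitem[Foster et~al.(2021)]{dec} D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2024)]{fbm} D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Goetschalckx et~al.(2014)]{goet} R. Goetschalckx, A. Fern, and P. Tadepalli. Coactive learning for locally optimal problem solving. \emph{AAAI}, 2014.
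\bibitem[Gollapudi et~al.(2021)]{goll} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}, 2021.
\bibitem[Gupta et~al.(2026)]{gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[Joshi et~al.(2025)]{joshi} N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[Misra et~al.(2026)]{misra} D. Misra, A. Pacchiano, T.-C. Chi, and G. Gao. Principled fine-tuning of LLMs from user-edits: A medley of preference, supervision, and reward. arXiv:2601.19055, 2026.
\bibitem[Rakhlin and Sridharan(2013)]{rs} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
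\bibitem[Rakhlin et~al.(2015)]{rst} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 2015.
\bibitem[Ross et~al.(2011)]{ross} S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.
\bibitem[Sakaue(2026a)]{saka} S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem[Sakaue(2026b)]{sakb} S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem[Shivaswamy and Joachims(2012)]{sj} P. Shivaswamy and T. Joachims. Online structured prediction via coactive learning. \emph{ICML}, 2012.
\bibitem[Vovk et~al.(2005)]{vovk} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
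\bibitem[Welleck et~al.(2023)]{welleck} S. Welleck et al. Generating sequences by learning to self-correct. \emph{ICLR}, 2023.
\bibitem[Zhang et~al.(2024)]{zhang} B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. \emph{NeurIPS}, 2024.
\bibitem[Zinkevich(2003)]{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
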